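\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage{cite}

\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\Sv}{\mathbf{S}}
\newcommand{\Qv}{\mathbf{Q}}
\newcommand{\Pv}{\mathbf{P}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\hi}{\mathsf{i}}
\newcommand{\hf}{\mathsf{f}}
\newcommand{\ha}{\mathsf{a}}
\newcommand{\hb}{\mathsf{b}}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Universal Index Coding Problem}
\author{Claude}
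\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The broadcast rate of every index coding problem is shown to equal an integer minus a weighted sum capacity of one fixed index coding problem. The integer and the weights are computed from the side information graph in polynomial time, and the codes for both problems may be nonlinear and of any length. One capacity region thus determines all the others. The main step is that the maximum of any integer linear form in the joint entropies of any number of random variables, over the closed entropy region with total entropy at most one, equals the maximum of an explicit form in 176 random variables. The fixed problem is very large, and whether its capacity region is computable is not decided here.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In the index coding problem \cite{BK}, a sender holds messages $x_j\in\{0,1\}^{t_j}$, $j\in[n]:=\{1,\ldots,n\}$, and receiver $j$ wants $x_j$ and knows $x(A_j)=(x_i\colon i\in A_j)$, where $j\notin A_j$. An instance is described by its side information graph $G$, which has an edge $i\to j$ whenever $i\in A_j$. A $(\tv,r)$ code, with $\tv=(t_1,\ldots,t_n)$, maps the messages to $r\ge1$ broadcast bits from which every receiver can decode without error. The \emph{capacity region} $\Cr(G)$ is the closure of the set of nonnegative tuples $\Rv\le\tv/r$ over all codes. The \emph{broadcast rate} $\beta(G)$ is the infimum of $r/t$ over codes whose messages all have length $t$. For weights $\lambda\ge0$, the \emph{weighted sum capacity} is
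\[
C_\lambda(G)=\max_{\Rv\in\Cr(G)}\lambda\cdot\Rv .
\]

The capacity region is known for up to five messages \cite{ABKSW}. To go further, Arbabjolfaei and Kim \cite{AK} looked for ways to obtain the capacity region of one problem from those of others. Using the fractional chromatic number of the confusion graph, they did so for graphs made of two parts whose interaction is absent, one-way, or complete. The first two cases are also due to Tahmasbi, Shahrasbi, and Gohari \cite{TSG}, and all three extend to generalized lexicographic products \cite{AK2}. The purpose of such results is to shorten the list of problems that must be solved. The rules in \cite{AK} remove 89\% of the six-message problems, but they leave infinitely many problems on the list.

We show that one problem is enough. There is a side information graph $U$ with the following properties.
\begin{enumerate}
\item From any graph $G$ one can compute, in polynomial time, nonnegative integer weights $\lambda$ and an integer $\mu$ such that $\beta(G)=\mu-C_\lambda(U)$ (Theorem~\ref{thm:universal}). In this way $\Cr(U)$ determines the whole capacity region of every graph.
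\item Any algorithm that approximates $\Cr(U)$ to arbitrary accuracy gives one that approximates all broadcast rates, and also the closed entropy regions for all numbers of random variables (Corollary~\ref{cor:equiv}).
\end{enumerate}
Both follow from a structural property of entropy. Linear optimization over the closed entropy region of any number of random variables reduces, with no change in the optimal value, to linear optimization over that of 176 random variables (Theorem~\ref{thm:176}). We have not tried to make the constants small, and $U$ has more than $2^{176}$ messages. The weights have polynomially many bits, so the reduction uses $\Cr(U)$ at exponentially fine precision.

The closest earlier work is that of Chen \cite{Chen}. Following the undecidability results of Li \cite{Li} and Yashfe \cite{Yashfe}, Chen proved that the validity of a linear information inequality is co-r.e.-complete, even for a fixed number of variables. This reduces the validity of any inequality to that of an inequality in a fixed number of variables, by way of a machine that searches for a counterexample. That reduction preserves a sign but not a value. Its counterexample is a binary linear model of the machine's run, and the margin of violation decays exponentially in the running time. A companion paper mentioned in \cite{Chen} develops the method to prescribe exact linear images.

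We take three ideas from \cite{Chen}: unfolding two ``sites'' into a Markov chain, comparing structures along the chain through masks, and selecting an integer through the coefficients of a form. Our task differs in that the optimal distribution is unknown and may be nonlinear, so we carry the distribution itself inside the fixed list of variables. We store many independent copies of it, measure one joint entropy on each copy, and use a fixed number of entropy terms to force the measurements to agree with a single distribution. The converse rests on a conservation law for four polymatroids, and the achievability on masks that take values in a nonabelian group. The proof uses no result of \cite{Chen}.

All logarithms are binary, and all random variables have finite alphabets.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mathematical Preliminaries}

\subsection{Confusion Graphs}

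The \emph{confusion graph} $\Gamma_\tv(G)$ \cite{AHLSW,AK} has the message tuples as its vertices. Two tuples are adjacent if, for some $j$, they agree on $A_j$ and differ at $j$. Write $|\tv|=\sum_jt_j$.

\begin{lemma}\label{lem:conf}
Let $\tv\neq0$.
\begin{enumerate}
\item[(a)] If $\Ic$ is a nonempty independent set of $\Gamma_\tv(G)$, then $\tv/(|\tv|-\log|\Ic|)\in\Cr(G)$.
\item[(b)] If a $(\tv,r)$ code exists, then there are random variables $X_j\in\{0,1\}^{t_j}$, with joint entropy at least $|\tv|-r$, such that each $X_j$ is a function of $X(A_j)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The confusion graph is invariant under translations and hence vertex transitive. Its fractional chromatic number $\chi_f$ is therefore at most $2^{|\tv|}/|\Ic|$ \cite[Prop.~3.1.1]{SU}. Part (a) follows since $\tv/\log\chi_f\in\Cr(G)$ \cite[Th.~1]{AK}. For (b), take the uniform distribution on a largest set of message tuples with the same codeword.
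\end{IEEEproof}

\subsection{Entropy Vectors}

The \emph{entropy vector} of $X_1,\ldots,X_n$ is $h(S)=H(X(S))$, $S\subseteq[n]$. We write $h(S|T)=h(S\cup T)-h(T)$. The closure $\Hc_n$ of the set of entropy vectors, often denoted by $\overline{\Gamma}{}^*_n$, is a convex cone \cite{ZY97}. A \emph{form} in $n$ variables is a function $c(h)=\sum_{S\ne\emptyset}c_Sh(S)$ with integer coefficients, given by a list of its nonzero terms. Let $\|c\|=\sum_S|c_S|$ and
\[
\val(c)=\max\{c(h)\colon h\in\Hc_n,\ h([n])\le1\}.
\]
Then $0\le\val(c)\le\|c\|$, and $c(h)\le\val(c)h([n])$ on $\Hc_n$. The numbers $\val(c)$ determine $\Hc_n$.

For a finite set $\Tc$ of $n$-tuples, let $\Tc_S$ be its projection onto the coordinates in $S$. The set is \emph{quasi-uniform} if, for each $S$, the fibers of $\Tc\to\Tc_S$ all have the same size. Type classes have this property, which gives the following.

\begin{lemma}[Chan \cite{Chan}; see also \cite{CY}]\label{lem:types}
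For each $h\in\Hc_n$, there is a sequence of quasi-uniform sets $\Tc$ and numbers $a\to\infty$ such that $\log|\Tc_S|=a\,h(S)+o(a)$ for all $S$.
\end{lemma}

\subsection{Normalization}

Bounds on individual entropies can be absorbed into the form.

\begin{lemma}\label{lem:pad}
Let $c$ be a form in $X_1,\ldots,X_n$, let $J\subseteq[n]$, and let $k$ be a positive integer. For each $j\in J$, add variables $Z_j=(Z_{j1},\ldots,Z_{jk})$, and let $Z_j^{(i)}$ be $Z_j$ without $Z_{ji}$. Define
\[
D=\sum_{j\in J}\Bigl(H(X_j|Z_j)+\sum_{i=1}^kI(X_j;Z_j^{(i)})\Bigr).
\]
Then
\[
\val(c-k\|c\|D)=\max\{c(h)\colon h\in\Hc_n,\ h([n])\le1,\ h(j)\le1/k\text{ for }j\in J\}.
\]
\end{lemma}

\begin{IEEEproof}
Let $v\in[0,\|c\|]$ be the right-hand side. We have $H(Z_{ji}|Z_j^{(i)})\ge I(X_j;Z_{ji}|Z_j^{(i)})\ge H(X_j)-D$. Summing over $i$ gives $kH(X_j)\le H(Z_j)+kD$. Thus, if the total entropy is at most one, the entropy vector $h$ of the $X_j$ becomes feasible after division by $1+kD$. Hence $c(h)\le v(1+kD)\le v+k\|c\|D$.

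Conversely, let $h$ be feasible and apply Lemma~\ref{lem:types} to $(1-\eta)h$, $\eta\in(0,1)$. For large $a$ we have $|\Tc|\le2^a$ and $|\Tc_j|^k\le2^a$, $j\in J$. Take the uniform distribution on $\Omega=\Tc\times[\lceil2^a/|\Tc|\rceil]$, so that $2^a\le|\Omega|\le2^{a+1}$. Fix $j\in J$ and identify $\Tc_j$ with $\Zb_q$. Each fiber $\{X_j=x\}$ has at least $q^{k-1}$ points. Define $Z_j$ by mapping it as evenly as possible onto the $q^{k-1}$ tuples in $\Zb_q^k$ with sum $x$. Every value of $Z_j$ has probability at most $2q^{-k}$, and $(X_j,Z_j^{(i)})$ determines $Z_j$. Hence $I(X_j;Z_j^{(i)})\le1$ and $D\le k|J|$. Divide by $a+1$, and let $a\to\infty$ and then $\eta\to0$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Results}

\subsection{Broadcast Rate via Entropy Vectors}

We start with a version of the known duality between index coding and distributed storage \cite{Mazumdar}.

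\begin{proposition}\label{prop:beta}
For every graph $G$ with $n$ vertices,
\begin{equation}\label{eq:beta}
\beta(G)=n-\max\Bigl\{h([n])-\sum_{j=1}^nh(j|A_j)\colon h\in\Hc_n,\ h(j)\le1\text{ for }j\in[n]\Bigr\}.
\end{equation}
Consequently, $\beta(G)=n-n\val(c_G)$ for a form $c_G$ in $n+n^2$ variables, which is computable in polynomial time and has $\|c_G\|$ polynomial in $n$.
\end{proposition}

\begin{IEEEproof}
Let $M$ be the maximum. A code with equal lengths $t$ gives $M\ge n-r/t$ by Lemma~\ref{lem:conf}(b), so $\beta(G)\ge n-M$.

For the other direction, apply Lemma~\ref{lem:types} to a maximizer. Each $\Tc_j$ embeds in $\{0,1\}^t$ with $t=a+o(a)$. Each value of $x(A_j)$ is compatible with $D_j=|\Tc_{A_j\cup\{j\}}|/|\Tc_{A_j}|$ symbols of $\Tc_j$. Keep each symbol of each $\Tc_j$ independently with probability $1/(2nD_j)$. Let $\Ic$ consist of the $x\in\Tc$ such that, for every $j$, the symbol $x_j$ is kept and no other symbol compatible with $x(A_j)$ is kept. Then $\Ic$ is independent in the confusion graph, and by the union bound its expected size is at least
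\[
\frac{|\Tc|}{2\prod_j(2nD_j)}=2^{aM-o(a)}.
\]
Lemma~\ref{lem:conf}(a) now gives $\beta(G)\le n-M$. For the last assertion, divide $h$ by $n$ and use Lemma~\ref{lem:pad} with $J=[n]$ and $k=n$.
\end{IEEEproof}

\subsection{Entropy Vectors via a Capacity Region}

Next we go from forms back to graphs. Chan and Grant \cite{CG} represented entropy vectors by rates in a multicast network. We need a side information graph, and an error bound that is linear in the slack. The construction below splits a repeatedly demanded message into summands, as in \cite{MCJ}.

\begin{proposition}\label{prop:graph}
For each $d\ge2$, there is a graph $U_d$ and a polynomial-time algorithm that maps each form $c$ in $d$ variables to nonnegative integer weights $\lambda$ and an integer $\mu$ with $\val(c)=C_\lambda(U_d)-\mu$.
\end{proposition}

\begin{IEEEproof}
There are two kinds of messages. The \emph{hubs} are $a_S$ and $b_S$, for each nonempty $S\subseteq[d]$. Each \emph{rule} has the form $v\leftarrow B$, with a hub $v$ as its head and a set $B$ of hubs as its body. The rules are
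\begin{alignat*}{2}
a_S&\leftarrow\{a_{\{i\}}\colon i\in S\}\quad(|S|\ge2),\qquad& a_{\{i\}}&\leftarrow\{a_S\}\quad(i\in S,\ |S|\ge2),\\
a_{[d]}&\leftarrow\{a_S,b_S\}\quad(S\ne[d]),& b_S&\leftarrow\{a_{[d]}\}.
\end{alignat*}
The receiver of a hub knows all rules with that head. The receiver of a rule knows its body and the other rules with the same head. This defines $U_d$.

A \emph{cut} is a set $F$ consisting of one pair $a_S,b_S$ and all rules but one for each head, subject to the following condition. The remaining hubs can be ordered so that the omitted rule of each has its body among $a_S$, $b_S$, and the earlier hubs. Cuts exist for every $S$: derive $a_{[d]}$ first, then the $a_{\{i\}}$, and then the rest. The omitted rules with heads $a_S$ and $b_S$ are arbitrary. Write $R(F)=\sum_{j\in F}R_j$, and define
\[
\sigma(\Rv)=\sum_{F\text{ a cut}}\bigl(1-R(F^c)\bigr),\qquad D=2^{d+1}-3 .
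\]
We claim that, for an integer $\kappa$ depending only on $d$,
\begin{equation}\label{eq:face}
\max_{\Rv\in\Cr(U_d)}\Bigl(D\sum_Sc_SR_{a_S}-\kappa\|c\|\sigma(\Rv)\Bigr)=\val(c).
\end{equation}
The objective has the form $\lambda\cdot\Rv-\mu$ with integer coefficients. Since any rate can be lowered to zero, replacing the negative entries of $\lambda$ by zero does not change the maximum. Thus \eqref{eq:face} proves the proposition. For the same reason, it suffices to prove the upper bound at the points $\Rv=\tv/r$ given by codes.

\emph{Converse.} Take the variables of Lemma~\ref{lem:conf}(b), and divide all entropies by $r$. The variables in a cut $F$ determine all the others, so
\[
R(F)-\bigl(1-R(F^c)\bigr)\le H(X(F))\le R(F).
\]
Hence every summand of $\sigma$ is nonnegative, and $R_v-\sigma\le H(X_v)\le R_v$ for each hub $v$.

Let $\rho=(v\leftarrow B)$ be a rule, $\Rc$ the set of rules with head $v$, and $F$ a cut that contains $v$ and omits $\rho$. The variables in $F\setminus\Rc$ determine all hubs. Therefore
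\[
H(X(\Rc)|X_v,X(B))\ge H(X(F))-R(F\setminus\Rc)\ge R(\Rc)-R_\rho-\sigma .
\]
On the other hand, $X(\Rc)$ determines $X_v$, while $H(X(\Rc)|X(B))\le R(\Rc)-R_\rho$ and $H(X(\Rc))\le R(\Rc)$. Subtracting gives
\[
H(X_v|X(B))\le\sigma,\qquad H(X_v)\le R_\rho+\sigma .
\]
Let $g\in\Hc_d$ be the scaled entropy vector of the $X_{a_{\{i\}}}$. With constants depending only on $d$, the four kinds of rules now give
\[
|g(S)-R_{a_S}|=O(\sigma),\qquad R_{a_S}+R_{b_S}\ge g([d])-O(\sigma),\qquad R_\rho\ge R_v-2\sigma .
\]
The complement of a cut consists of $2^d-2$ pairs of hubs and one rule for each hub. Thus $1\ge Dg([d])-O(\sigma)$, and
\[
D\sum_Sc_SR_{a_S}\le D\val(c)g([d])+O(\|c\|\sigma)\le\val(c)+O(\|c\|\sigma).
\]

\emph{Achievability.} If $\val(c)=0$, give rate one to all rules with some fixed head and rate zero to the other messages. Sending their binary sum achieves this tuple, and $\sigma=0$.

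Otherwise, apply Lemma~\ref{lem:types} to a maximizer $h$, which has $h([d])=1$. For $x\in\Tc$, let $a_S$ hold $x(S)$, and let $b_S$ hold the index of $x$ in its fiber over $x(S)$, each in as few bits as possible. Give each rule the length of its head. Let $\Ic$ consist of all tuples in which the hubs come from some $x\in\Tc$ and the rules with head $v$ have binary sum equal to $v$. In $\Ic$, each body determines its head, so each message is determined by its side information. Thus $\Ic$ is independent, and
\[
|\tv|-\log|\Ic|=2\sum_{v\text{ a hub}}t_v-\log|\Tc|=Da+o(a).
\]
By Lemma~\ref{lem:conf}(a), $\Cr(U_d)$ contains the tuple with $R_{a_S}=h(S)/D$, $R_{b_S}=(1-h(S))/D$, and each rule at the rate of its head. It has $\sigma=0$ and attains $\val(c)$.
\end{IEEEproof}

\subsection{Entropy Vectors via 176 Random Variables}

The graph $U_d$ grows with $d$. Our main step shows that one value of $d$ suffices.

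\begin{theorem}\label{thm:176}
Given a form $c$ in $n$ variables, one can compute, in time polynomial in $n+\|c\|$, a form $c'$ in $176$ variables such that $\val(c')=\val(c)$.
\end{theorem}

We derive it from a statement about a fixed \emph{template}. The template consists of two \emph{sites} $\Sv_0,\Sv_1$, each a list of 64 variables, and a list $\Qv$ of four \emph{links}. One variable of each site is distinguished, and $\tau$ denotes the entropy of the distinguished variable of $\Sv_0$.

\begin{proposition}\label{prop:template}
Given a form $c\ne0$ in $n$ variables, one can compute, in time polynomial in $n+\|c\|$, an integer $N\ge6$ and a form $\Phi$ on the template with the following properties.
\begin{enumerate}
\item[(a)] If $\Sv_0$ and $\Sv_1$ have the same distribution, then $\Phi\le\val(c)\,\tau/\binom{N+1}{2}$.
\item[(b)] If $\val(c)>0$, there is a sequence of distributions of $(\Sv_0,\Sv_1,\Qv,\Qv')$ along which $\Phi/\tau\to\val(c)/\binom{N+1}{2}$. In each of them, $(\Sv_1,\Sv_0,\Qv')$ has the same distribution as $(\Sv_0,\Sv_1,\Qv)$, and $0<H(\Sv_0,\Sv_1,\Qv,\Qv')\le20\tau$.
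\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:template}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:176}]
Assume $c\neq0$. Consider 136 variables $(\Sv_0,\Sv_1,\Qv,\Qv')$ with an arbitrary distribution. Let $\Phi'$ and $\tau'$ be $\Phi$ and $\tau$ evaluated on $(\Sv_1,\Sv_0,\Qv')$. Take an independent copy, marked by tildes, and pair the variables of $(\Sv_0,\Sv_1,\Qv)$ entry by entry with those of $(\tilde\Sv_1,\tilde\Sv_0,\tilde\Qv')$. Entropies add. The two new sites have the same distribution once the order within each pair of the second site is reversed. Part (a) therefore gives, with no assumption,
\[
\Phi+\Phi'\le\val(c)(\tau+\tau')\Big/\binom{N+1}{2}.
\]
Consider the points of $\Hc_{136}$ with total entropy at most one and $\tau,\tau'\le1/20$. On these points, $5N(N+1)(\Phi+\Phi')\le\val(c)$. Equality is attained by a limit of scaled vectors from part (b), or by the zero vector if $\val(c)=0$. Lemma~\ref{lem:pad}, with $|J|=2$ and $k=20$, adds 40 variables and gives $c'$.
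\end{IEEEproof}

\subsection{Capacity Regions via One Side Information Graph}

Let $U=U_{176}$.

\begin{theorem}\label{thm:universal}
Given a side information graph $G$, one can compute in polynomial time nonnegative integer weights $\lambda$ and an integer $\mu$ such that
\[
\beta(G)=\mu-C_\lambda(U).
\]
\end{theorem}

\begin{IEEEproof}
Proposition~\ref{prop:beta}, Theorem~\ref{thm:176}, and Proposition~\ref{prop:graph}, applied in turn, give $\beta(G)=n-n(C_{\lambda'}(U)-\mu')$. Take $\lambda=n\lambda'$ and $\mu=n+n\mu'$.
\end{IEEEproof}

Unequal rates are covered as well. Let $G^\tv$ be the \emph{blow-up} of $G$ in which vertex $j$ is replaced by $t_j$ nonadjacent vertices that inherit its edges. A code for $G^\tv$ with messages of length $k$ is the same as a code for $G$ with lengths $k\tv$. Hence $\tv/r\in\Cr(G)$ iff $\beta(G^\tv)\le r$, and $\Cr(U)$ determines $\Cr(G)$ for every $G$.

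\begin{corollary}\label{cor:equiv}
If one of the following quantities can be approximated by an algorithm to any prescribed additive accuracy, then all of them can:
\begin{enumerate}
\item $\beta(G)$, given $G$;
\item $\beta(U^\tv)$, given $\tv$;
\item $C_\lambda(U)$, given integer weights $\lambda$;
\item $\val(c)$, given a form in $176$ variables;
\item $\val(c)$, given a form in any number of variables.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Item 2 is a special case of item 1. The map $\tv\mapsto\beta(U^\tv)$ extends to the gauge of the convex set $\Cr(U)$, which is monotone and lies between $\max_jt_j$ and $|\tv|$. A search over a sufficiently fine grid therefore approximates $C_\lambda(U)=\sup_\tv\lambda\cdot\tv/\beta(U^\tv)$. The steps from 3 to 4, from 4 to 5, and from 5 to 1 are Proposition~\ref{prop:graph}, Theorem~\ref{thm:176}, and Proposition~\ref{prop:beta}, respectively.
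\end{IEEEproof}

The graphs $U^\tv$ have a fixed number of parts. There is no side information within a part, and between two parts the edges in each direction are either all present or all absent. Each pair of parts thus falls under the three cases of \cite{AK}. With a large enough fixed number of parts, these interactions already make approximating the broadcast rate as hard, in the sense of computability, as it is in general.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition~\ref{prop:template}}
\label{sec:template}

We write the form $c$ into the base-4 digits of an integer $N$. The coefficients of $\Phi$ force a counter to run for exactly $N$ steps, so that it ends by displaying these digits. The displayed pattern is then slid across $N$ copies of an unknown distribution and selects one joint entropy from each. Throughout, $v=\val(c)$.

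\subsection{Writing a Form as an Integer}

Let $m=n+2$, and define forms in $X_1,\ldots,X_m$ by
\begin{align*}
\Xi&=\sum_{j=1}^mH(X_j)-2I(X_{n+1};X_{n+2})-\sum_{j=1}^nI(X_j;X_{n+1}),\\
\hat c&=\sum_Sc_SI(X(S);X_{n+1})-2\|c\|\,\Xi .
\end{align*}
Note that $\Xi=\sum_{j\le n}H(X_j|X_{n+1})+H(X_{n+1}|X_{n+2})+H(X_{n+2}|X_{n+1})$. Hence the first sum in $\hat c$ is at most $vH(X([n]))+\|c\|\Xi\le vH(X_{n+1})+2\|c\|\Xi$, and
\begin{equation}\label{eq:chat}
\hat c(h)\le v\,h(n+1),\qquad h\in\Hc_m .
\end{equation}
If $X_{n+1}=X_{n+2}=X([n])$, then $\hat c=c$.

Let $p_j=2mj^2+j$, $j\in[m]$. The differences $p_i-p_j$, $i\ne j$, are distinct, since the residue modulo $2m$ determines $i-j$ and the difference then determines $i+j$. Thus, with $p(S)=\{p_j\colon j\in S\}$,
\[
\Psi_S(h):=\sum_{k\in\Zb}h(\{j\colon p_j+k\in p(S)\})=h(S)+\sum_{i\in S}\sum_{j\ne i}h(j).
\]
In particular, $\Psi_{\{1\}}=\sum_jH(X_j)$, and $\Psi_S+\Psi_{S'}-\Psi_{S\cup S'}=I(X(S);X(S'))$ for disjoint $S,S'$. So $\hat c=\sum_{\nu=1}^{\nu_0}\pm\Psi_{S_\nu}$ with nonempty sets $S_\nu$ and $\|c\|\le\nu_0=O(n\|c\|)$.

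Let $B_1=p([m])$. Let $B_2$ be the union of the sets $2p_m\nu+p(S_\nu)$ over the terms with a plus sign, and $B_3$ the union over the terms with a minus sign. These sets are disjoint. Define
\[
N=\sum_{\delta=1}^3\sum_{i\in B_\delta}\delta\,4^i,
\]
and let $B_0$ be the rest of $[0:N]=\{0,\ldots,N\}$. Write $s_i$ for digit $i$ of an integer $s$ in base 4, so that $B_\delta=\{i\in[0:N]\colon N_i=\delta\}$. The integer $N$ has polynomially many digits, and $N\ge\max\{6,\|c\|\}$. A shift $B_1+k$ can meet the set for term $\nu$ only if $|k-2p_m\nu|<p_m$. These ranges of $k$ are disjoint, so
\begin{equation}\label{eq:slide}
\hat c(h)=\sum_{k=1}^N\Bigl(h(\{j\colon p_j+k\in B_2\})-h(\{j\colon p_j+k\in B_3\})\Bigr).
\end{equation}

\subsection{The Template}

We use twelve \emph{names}: $K,T,O,E$, and $Y(\delta),Z(\delta)$ for $\delta\in\Zb_4$. Their intended meaning is as follows. A \emph{row} has cells $0,\ldots,N$ holding independent uniform values, and it has a \emph{stage} $s\in[0:N]$. Each name other than $E$ reveals a set of cells:
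\begin{equation}\label{eq:meaning}
\begin{gathered}
K\colon[0:s],\qquad T\colon\{s\},\qquad O\colon[1:N],\\
Y(\delta)\colon\{i\ge0\colon i+N-s\in B_\delta\},\qquad Z(\delta)\colon\{i\in[0:N]\colon s_i\ne\delta\}.
\end{gathered}
\end{equation}
So $K$ is a clock with tip $T$, the $Z(\delta)$ describe the counter, and the $Y(\delta)$ form the sliding pattern. Conditioning on $E$ will put the unknown distribution on the cells in $B_1$.

A site consists of two \emph{masks} $P^{\rm a},P^{\rm b}$ and four \emph{blocks}: initial (i), final (f), table (t), and mirror (m). Each block has a \emph{frame} variable $W$ and one variable for each name, with one exception. The table has two \emph{layers}, before (b) and after (a), which share $O$ and $E$ and have separate variables for the other ten names. This gives $2+3\cdot13+23=64$ variables. Each block has one link $Q$. Subscripts denote sites, and roman superscripts denote blocks or layers. The distinguished variable is $K^{\rm b}$.

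Let $\Delta$ be the sum of the following nonnegative terms. Here ``$\Ac\to\Bc$ given $\mathcal C$'' stands for the term $H(\Bc|\Ac,\mathcal C)$, and $\leftrightarrow$ stands for both directions.

\smallskip
\noindent\emph{Background.} Include $I(\Sv_0;\Sv_1)$. In each block, include $I(Q;\Sv_0)$, $H(Q|W_0,W_1)$, and $H(V_0|W_0)$ for each named variable $V$.

\smallskip
\noindent\emph{Masks.} For $(x,y)\in\{({\rm i},{\rm a}),({\rm f},{\rm b})\}$, include $I(W_0^x;W_0^{\rm t})$, $I(P_0^y;W_0^{\rm m})$, $I(P_0^y;W_0^x,W_0^{\rm t})$, and
\begin{align*}
V_0^{\rm m}&\leftrightarrow(V_0^x,V_0^y)\quad\text{given }P_0^y,\text{ for each name }V,\\
Q^{\rm m}&\leftrightarrow(Q^x,Q^{\rm t})\quad\text{given }(P_0^y,P_1^y).
\end{align*}

\noindent\emph{Independence.} Include $I(K_0^{\rm i};O_0^{\rm i})$ and $I(T_1^{\rm a};Q^{\rm t})$.

\smallskip
\noindent\emph{Local relations.} Include the following, each given the link of its block, for all digits $\alpha,\alpha',\delta,\delta'\in\Zb_4$.
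\begin{enumerate}
\item[(L1)] In blocks i and f and in layer b: $K_0\to(K_1,T_0,Y_0(\delta))$.
\item[(L2)] In block i: $\emptyset\to(K_1,Z_0(0))$.
\item[(L3)] In the table: $O_0\to T_0^{\rm a}$, and $V_0^{\rm b}\leftrightarrow V_1^{\rm a}$ for $V\in\{K,T,Y(\delta)\}$.
\item[(L4)] In the table: $(O_0,Z_0^{\rm b}(\delta))\to Z_0^{\rm a}(\delta+1)$, and
\[
(Z_0^{\rm b}(\alpha),Z_0^{\rm a}(\alpha'),Z_1^{\rm b}(\delta))\to Z_1^{\rm a}(\delta+\epsilon),
\]
where $\epsilon=1$ if $(\alpha,\alpha')=(3,0)$ and $\epsilon=0$ otherwise.
\item[(L5)] In block f: $(T_0,K_1)\to K_0$, $\ (Y_0(0),\ldots,Y_0(3))\to K_0$, $\ K_0\to O_0$, and $O_1\to K_1$.
\item[(L6)] In block f: $Z_0(\delta)\to Y_0(\delta')$ for $\delta'\ne\delta$, and $E_0\to Y_0(\delta)$ for $\delta\ne1$.
\end{enumerate}

The form $\Delta$ does not depend on $c$. Define
\begin{gather*}
u=H(T_0^{\rm f}),\qquad\ell=H(K_0^{\rm f}),\qquad\tau=H(K_0^{\rm b}),\\
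\Pi=2\tau-(2N+1)\ell+(N+1)^2u,\\
\Theta=H(Y_0^{\rm b}(2)|E_0^{\rm t})-H(Y_0^{\rm b}(3)|E_0^{\rm t}).
\end{gather*}
For a sufficiently large absolute integer constant $\kappa$, the required form is
\begin{equation}\label{eq:Phi}
\Phi=\Theta-N^\kappa\bigl(\Pi+(N^\kappa+1)\Delta\bigr).
\end{equation}

\subsection{Achievability}

We prove part (b), using the realization of entropy vectors by permutation groups due to Chan and Yeung \cite{CY}. Let $h^*$ attain $v>0$, so that $h^*([n])=1$. Take $\Tc$ from Lemma~\ref{lem:types}, let $(X_1,\ldots,X_n)$ be uniform on $\Tc$, and put $X_{n+1}=X_{n+2}=X([n])$. Let $q=|\Tc|$, which tends to infinity. Order $\Tc$ and label the values of each $X_j$ by distinct elements of $\Zb_q$. The list of values of $X_j$ on $\Tc$ is then a vector $x_j\in\Zb_q^q$.

\emph{Rows.} Let $\mathbb G$ be the group of maps $y\mapsto\pi y+b$ on $\Zb_q^q$, where $\pi$ permutes the coordinates and $b\in\Zb_q^q$. A row is a uniform element $w=(w_0,\ldots,w_N)$ of $\mathbb G^{N+1}$, and cell $i$ holds $w_i(0)$. Each cell has entropy $u=q\log q$, and $\log|\mathbb G|\le2u$.

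For each permutation $\pi$, consider the element of $\mathbb G^{N+1}$ that acts by $y\mapsto\pi(y+x_j)-x_j$ in position $p_j$, $j\in[m]$, and as the identity elsewhere. These elements form a subgroup $\Lambda$. At every stage, let $E$ be the coset $w\Lambda$. Given $E$, the cells outside $B_1$ are constant, and cell $p_j$ is an invertible function of $\pi x_j$ for one uniform $\pi$. If $X(S)$ takes $q_S$ values, the cells in $p(S)$ thus have conditional entropy
\begin{equation}\label{eq:hq}
h_q(S)=\log\frac{q!}{((q/q_S)!)^{q_S}}=q\log q_S+O(q),
\end{equation}
where we used $(k/e)^k\le k!\le k^k$. It follows that $\hat c(h_q)/u\to c(h^*)=v$. Define the other names by \eqref{eq:meaning}. Each name is then equivalent to the left coset of $w$ by a subgroup that depends only on the name and the stage.

\emph{Blocks.} The initial block has one row, at stage $0$, and the final block has one row, at stage $N$. The mirror has $N+1$ rows, at stages $0,\ldots,N$. The table has $N$ rows. Its row $j\in[N]$ is read at stage $j-1$ in layer b and at stage $j$ in layer a. A frame is the list of the rows of its block, and a named variable is the list of its values on these rows. All rows at the two sites are independent. With products taken entry by entry, set
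\[
P^{\rm a}=W^{\rm m}(W^{\rm i},W^{\rm t})^{-1},\qquad P^{\rm b}=W^{\rm m}(W^{\rm t},W^{\rm f})^{-1}
\]
at each site. Let $\theta(w_0,\ldots,w_N)=(1,w_0,\ldots,w_{N-1})$, applied to each row. It is a homomorphism. In each block, set
\[
Q=W_1\theta(W_0)^{-1},\qquad Q'=W_0\theta(W_1)^{-1}.
\]

\emph{Verification that $\Delta=0$.} The background terms and the mutual informations in the mask terms vanish because the frames are independent and uniform. Each mask matches rows of equal stage, and left multiplication permutes left cosets. This gives the mask relations for the names. Those for the links follow from
\[
Q^{\rm m}=P_1^{\rm a}\,(Q^{\rm i},Q^{\rm t})\,\theta(P_0^{\rm a})^{-1}=P_1^{\rm b}\,(Q^{\rm t},Q^{\rm f})\,\theta(P_0^{\rm b})^{-1}.
\]
Given the link, cell $0$ at site 1 is constant, and cell $i+1$ at site 1 is equivalent to cell $i$ at site 0. Both independence terms vanish, the second because layer a has no tip at cell $0$. The relation for $E$ was noted above. Every other local relation is an inclusion between the sets in \eqref{eq:meaning}, with the sets at site 1 shifted down by one. In particular, (L4) is the rule for adding one in base 4: the lowest digit increases, and digit $i+1$ increases iff digit $i$ goes from $3$ to $0$.

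\emph{The value.} We have $\ell=(N+1)u$ and $\tau=\binom{N+1}{2}u$, so $\Pi=0$. Layer b contains the shifts $k=N-s=1,\ldots,N$ of the pattern, so \eqref{eq:slide} gives $\Phi=\Theta=\hat c(h_q)$. Hence $\Phi/\tau\to v/\binom{N+1}{2}$. Finally, all variables are functions of $2(2N+3)$ rows. Their joint entropy is at most $4(2N+3)(N+1)u\le20\tau$, since $N\ge6$. This proves (b).

\subsection{A Conservation Law}

Now let the template have any distribution in which the sites are identically distributed. Let $L=2N+2$. Extend it to a stationary Markov chain $\Sv_0,\ldots,\Sv_L$ with links $\Qv_0,\ldots,\Qv_{L-1}$, by drawing $(\Sv_{k+1},\Qv_k)$ given $\Sv_k$ according to the conditional distribution in the template. This is an iterated form of the copy construction of Zhang and Yeung \cite{ZY98}.

For a set $\Ac$ of named variables of one block along the chain, define
\[
\hh(\Ac)=H(\Ac|Q_0,\ldots,Q_{L-1}),
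\]
where the links are those of that block. For a set $\Ac$ of names with site subscripts, let $\hi(\Ac)$, $\hf(\Ac)$, $\hb(\Ac)$, and $\ha(\Ac)$ be the values of $\hh$ in blocks i and f and in layers b and a. These functions obey the Shannon inequalities. Let $\Ac^{+k}$ be $\Ac$ with all site subscripts increased by $k$.

\begin{lemma}\label{lem:chain}
The following hold up to an additive error of $O(N)\Delta$, with an absolute constant.
\begin{enumerate}
\item[(a)] $\hh(\Ac)=H(\Ac)$ if $\Ac$ lies at site $0$, and $\hh(\Ac)=H(\Ac|Q_0)$ if $\Ac$ lies at sites $0$ and $1$.
\item[(b)] $\hh(\Bc^{+k}|\Ac^{+k})=0$ for each local relation $\Ac\to\Bc$ and $0\le k<L$.
\item[(c)] $\hh(\Bc^{+k}|\Ac^{+k})\le\hh(\Bc|\Ac)$ if $k\ge0$ and $\Ac,\Bc$ lie at sites $0,\ldots,L-k$.
\item[(d)] $\hi(\Ac)+\ha(\Ac)=\hb(\Ac)+\hf(\Ac)$ for every $\Ac$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By the Markov property, the mutual information between $Q_k$ and $(\Sv_0,\ldots,\Sv_k,Q_0,\ldots,Q_{k-1})$ is $I(Q_k;\Sv_k)\le\Delta$. The chain rule gives
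\begin{equation}\label{eq:future}
I(Q_j,\ldots,Q_{L-1};\Sv_0,\ldots,\Sv_j,Q_0,\ldots,Q_{j-1})\le L\Delta .
\end{equation}
This proves (a). Part (b) holds because conditioning reduces entropy. For (c), drop the first $k$ links from the conditioning, shift back by stationarity, and restore the last $k$ links using \eqref{eq:future}.

For (d), note that $\sum_kH(\Sv_k)-H(\Sv_0,\ldots,\Sv_L)=L\,I(\Sv_0;\Sv_1)\le L\Delta$. Total correlation does not increase when variables are discarded from each site. Hence, for sublists $F_k,F_k'$ of $\Sv_k$,
\[
I(F_0,\ldots,F_L;F_0',\ldots,F_L')\le\sum_kI(F_k;F_k')+L\Delta .
\]
Also, all the named variables and links of a block together have entropy $O(L)\Delta$ given its frames. Fix $(x,y)\in\{({\rm i},{\rm a}),({\rm f},{\rm b})\}$, let $\Pv=(P_0^y,\ldots,P_L^y)$, and let $\bar Q$ denote all links of a block. By the last two observations and the mask terms, the following pairs have mutual information $O(L)\Delta$ over the whole chain: $\Pv$ and the mirror; $\Pv$ and the union of blocks $x$ and t; block $x$ and block t. The mask relations, used $O(L)$ times, give
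\[
H(\Ac^{\rm m},\bar Q^{\rm m}|\Pv)=H(\Ac^x,\Ac^y,\bar Q^x,\bar Q^{\rm t}|\Pv)+O(L)\Delta .
\]
We can therefore remove $\Pv$ and separate the two blocks, to get
\[
H(\Ac^{\rm m},\bar Q^{\rm m})=H(\Ac^x,\bar Q^x)+H(\Ac^y,\bar Q^{\rm t})+O(L)\Delta .
\]
Subtract the same identity for $\Ac=\emptyset$. Both sides of (d) then equal $\hh(\Ac^{\rm m})$ up to $O(L)\Delta$.
\end{IEEEproof}

Part (d) is the conservation law. By subtraction, it also holds for conditional entropies. It is certified by finitely many terms, yet it applies to all sets $\Ac$, including those that involve $E$.

\subsection{Converse}

We prove part (a) of Proposition~\ref{prop:template}. Let $\Pi^+=\max\{\Pi,0\}$. Write $x\lesssim y$ if $x\le y+N^{O(1)}(\Delta+\Pi^+)$ with an absolute constant in the exponent, and $x\approx y$ if this holds in both directions. The proof has a fixed number of steps, and each adds up polynomially many in $N$ of the earlier relations, so the errors keep this form. We say that $\Ac$ \emph{determines} $\Bc$ if $\hh(\Bc|\Ac)\approx0$, and that $\Bc$ is \emph{null} if $\hh(\Bc)\approx0$. Local relations are used at all sites, by Lemma~\ref{lem:chain}(b).

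\smallskip
\emph{Step 1: The table sums over shifts.} Let $V\in\{K,Y(\delta)\}$, and let $\mathcal C$ be $\emptyset$ or $\{E_0\}$. For $1\le k\le N+1$, the variable $V_k$ is null in the initial block by (L1) and (L2), and $\ha(V_k|\mathcal C)\approx\hb(V_{k-1}|\mathcal C)$ by (L3). The conservation law gives
\begin{equation}\label{eq:tele}
\hb(V_{k-1}|\mathcal C)\approx\hb(V_k|\mathcal C)+\hf(V_k|\mathcal C).
\end{equation}

\emph{Step 2: The clock runs for exactly $N$ steps.} By (L5), $\hf(K_k|K_{k+1})\lesssim\hf(T_k)\le u$. Since $\hf(K_0)\approx\ell$, the numbers $\xi_k=\hf(K_k)-(\ell-ku)$ satisfy $\xi_k\gtrsim0$. Sum \eqref{eq:tele} for $V=K$ and $\mathcal C=\emptyset$ up to $k=N$, and again up to $k=N+1$. Adding the two results and using $\hb(K_0)\approx\tau$ gives
\[
\Pi\approx2\sum_{k=1}^N\xi_k+\xi_{N+1}+\hb(K_N)+\hb(K_{N+1}).
\]
The errors so far involve only $\Delta$. Hence
\begin{equation}\label{eq:Pi}
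\Pi\ge-N^{O(1)}\Delta .
\end{equation}
Since $\Pi\le\Pi^+$, every term on the right is $\approx0$. By \eqref{eq:tele}, $\hf(K_{N+1})\approx0$, and so $\ell\approx(N+1)u$. In summary,
\begin{equation}\label{eq:pure}
\hf(K_k)\approx(N+1-k)u\quad(0\le k\le N+1),\qquad\hb(K_N)\approx0,\qquad\tau\approx\binom{N+1}{2}u .
\end{equation}
By (L1), $K_k$ and $T_k$ are null in the final block for $N<k<L$.

\smallskip
\emph{Step 3: The counter reaches $N$.} For $s\in[0:N]$, define
\[
\Ec_s=\{O_0,K_{s+1}\}\cup\{T_k\colon0\le k<s\}\cup\{Z_k(s_k)\colon0\le k\le N\},\qquad\gamma_s(\hh)=\hh(K_s|\Ec_s).
\]
Let $s<N$. In the table, $\Ec_s$ in layer b determines $\Ec_{s+1}$ in layer a. For $K$ and $T$ this is (L3), and for the digits it follows from (L4) by induction on $k$. Moreover, $K_s^{\rm b}$ and $K_{s+1}^{\rm a}$ determine each other. Therefore $\gamma_s(\hb)\lesssim\gamma_{s+1}(\ha)$. The conservation law now gives
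\[
\gamma_0(\hi)\lesssim\gamma_0(\hb)+\gamma_0(\hf),\qquad\gamma_s(\hb)\lesssim\gamma_{s+1}(\hb)+\gamma_{s+1}(\hf).
\]
Since $\gamma_N(\hb)\le\hb(K_N)\approx0$, adding these relations yields
\begin{equation}\label{eq:flow}
\gamma_0(\hi)\lesssim\sum_{s=0}^N\gamma_s(\hf).
\end{equation}

We first bound the left side. By (L3), Lemma~\ref{lem:chain}(a), and the term $I(T_1^{\rm a};Q^{\rm t})$,
\[
\hb(T_0)\approx\ha(T_1)\approx H(T_1^{\rm a})=H(T_0^{\rm a})\approx\ha(T_0).
\]
The conservation law then gives $\hi(T_0)\approx\hf(T_0)\approx u$. By (L2), the term $I(K_0^{\rm i};O_0^{\rm i})$, and (L1),
\[
\gamma_0(\hi)\approx\hi(K_0|O_0)\approx\hi(K_0)\gtrsim\hi(T_0)\approx u .
\]
On the right side, only the last term matters. Indeed, Lemma~\ref{lem:chain}(c), (L5), and \eqref{eq:pure} give
\[
\hf(O_0|K_N)\gtrsim\hf(O_1|K_{N+1})\gtrsim\hf(K_1|K_{N+1})\approx Nu .
\]
Since $K_s$ determines $K_{s+1}$, and $K_0$ determines $O_0$,
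\[
\sum_{s<N}\gamma_s(\hf)\le\sum_{s<N}\hf(K_s|K_{s+1},O_0)\approx\hf(K_0)-\hf(K_N)-\hf(O_0|K_N)\lesssim0 .
\]
Thus \eqref{eq:flow} gives $\gamma_N(\hf)\gtrsim u$. By (L5), $T_N$ determines $K_N$ in the final block. Consequently,
\begin{equation}\label{eq:root}
\hf\bigl(T_N\bigm|T_0,\ldots,T_{N-1},Z_0(N_0),\ldots,Z_N(N_N)\bigr)\gtrsim u .
\end{equation}

\emph{Step 4: The final block displays the pattern.} In this step all variables belong to the final block. Define its \emph{cells} by $M_i=T_{N-i}$, $i\in[0:N]$. Each has entropy $u$. Together they determine $K_0$ by (L5), and hence each $Y_0(\delta)$ by (L1).

Fix $\delta$ and $i\in[0:N]\setminus B_\delta$. By (L6), $Z_i(N_i)$ determines $Y_i(\delta)$. Shift by $i$ using Lemma~\ref{lem:chain}(c), and recall that $T_k$ is null for $N<k<L$. Then \eqref{eq:root} gives
\[
\hf\bigl(M_i\bigm|(M_j)_{j\ne i},Y_0(\delta)\bigr)\gtrsim\hf\bigl(T_N\bigm|(T_k)_{i\le k\le N+i,\,k\ne N},Y_i(\delta)\bigr)\gtrsim u .
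\]
Let $B=B_\delta$ and $B^c=[0:N]\setminus B$. By the chain rule,
\[
\hf(M(B^c)|M(B),Y_0(\delta))\gtrsim|B^c|u\ge\hf(M(B^c)|M(B)).
\]
So $Y_0(\delta)$ and $M(B^c)$ have conditional mutual information $\approx0$ given $M(B)$. Since all the cells together determine $Y_0(\delta)$, it follows that $M(B_\delta)$ alone does. Now (L5) gives
\[
(N+1)u\approx\hf(K_0)\lesssim\sum_\delta\hf(Y_0(\delta))\lesssim\sum_\delta\hf(M(B_\delta))\le(N+1)u .
\]
Hence $\hf(Y_0(\delta))\approx\hf(M(B_\delta))$ for each $\delta$, and the two determine each other. Shifting by $k\in[N]$ with Lemma~\ref{lem:chain}(c), and discarding null variables, we conclude that
\begin{equation}\label{eq:pattern}
Y_k(\delta)\ \text{ and }\ (M_i\colon i\ge0,\ i+k\in B_\delta)\ \text{ determine each other.}
\end{equation}

\emph{Step 5: One distribution explains all measurements.} Define
\[
h(S)=\hf\bigl(M(p(S))\bigm|E_0\bigr),\qquad S\subseteq[m].
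\]
This is an average of entropy vectors over the values of $E_0$ and the links. Hence $h\in\Hc_m$ exactly, and $h(n+1)\le u$. By (L6) and Step 4, $E_0$ determines every cell outside $B_1$. With \eqref{eq:pattern}, this gives
\[
\hf(Y_k(\delta)|E_0)\approx h(\{j\colon p_j+k\in B_\delta\}),\qquad k\in[N].
\]
Sum \eqref{eq:tele} over $k\in[N]$ for $V=Y(\delta)$ and $\mathcal C=\{E_0\}$. The remainder satisfies $\hb(Y_N(\delta)|E_0)\lesssim\hb(K_N)\approx0$ by (L1). Taking the difference between $\delta=2$ and $\delta=3$, and using \eqref{eq:slide}, \eqref{eq:chat}, \eqref{eq:pure}, and $v\le N$, we obtain
\[
\Theta\approx\hat c(h)\le vu\approx v\tau\Big/\binom{N+1}{2}.
\]

Choose the absolute constant $\kappa$ so large that the total error here is at most $N^\kappa(\Delta+\Pi^+)$ and that \eqref{eq:Pi} reads $\Pi\ge-N^\kappa\Delta$. Then $\Delta+\Pi^+\le\Pi+(N^\kappa+1)\Delta$, and \eqref{eq:Phi} gives $\Phi\le v\tau/\binom{N+1}{2}$. This completes the proof of Proposition~\ref{prop:template}. \hfill$\blacksquare$

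%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
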